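# Verifying L2-Norms Larger than the Modulus: Tight Bounds on the Number of Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

In private vector addition, servers hold additive shares of each user's vector modulo $\phi$. Duan and Canny check that the vector has L2-norm at most $L$ by examining a few random projections. Their analysis, like later ones for modular projections, needs $L$ to be smaller than $\phi$. We ask how many projections are required for general $L$, with any distribution of challenges and any decision rule. The test must separate squared norm $L^2$ from $(1+\varepsilon)L^2$ with error $2^{-\lambda}$, in every dimension. Let $k=\lambda/\varepsilon^2$, the Johnson–Lindenstrauss count. We show that $O(k\log\frac1\varepsilon\log\log\frac1\varepsilon)$ projections suffice for all $L$ and $\phi$. Both logarithmic factors are necessary: if $\phi$ exceeds a fixed power of $k$ and $L\ge\phi\sqrt{\lambda/\varepsilon}$, every non-adaptive test needs $\Omega(k\log\frac1\varepsilon\log\log\frac1\varepsilon)$ projections. When $L$ lies between that power of $k$ and $\phi$, the optimal number is $\Theta(1+\lambda/\log p+k\log L/\log\phi)$, where $p$ is the least prime factor of $\phi$. Finally, $O(k)$ projections suffice for all $L$ if two adaptive rounds are allowed, or if only vectors with entries in $[-\phi/4,\phi/4]$ have to be accepted.

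## 1 Introduction

Many data mining algorithms need only the sum of the users' vectors, and a sum can be computed privately from additive shares over a small group $\mathbb Z_\phi$. Since the shares hide the inputs, the servers need some way to stop a user from submitting a huge vector. Duan and Canny [8] proposed to project the $m$-dimensional input on $N$ random challenges and to check the projections in zero knowledge. The expensive cryptography then acts on $N$ numbers instead of $m$. Their guarantee requires $L\le\phi/(56.5\sqrt m)$, among other conditions. Two questions follow. How small can $N$ be, and how large can $L$ be?

Without a modulus the answer is known. For relative accuracy $\varepsilon$ and error $2^{-\lambda}$, $O(\lambda/\varepsilon^2)$ projections suffice [16, 1]. This is optimal for norm-preserving maps [15, 18], for real linear sketches with any decoder [9], and for integer sketches with polynomially bounded entries [13].

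With a modulus, later work has kept the norm bound below $\phi$. The modular Johnson–Lindenstrauss lemmas used in lattice-based proofs [10, 2] allow $L$ up to a small constant fraction of $\phi$. PINE [20] verifies the norm exactly, using a secret-shared proof of length $\tilde O(\sqrt m)$ and a field of size $\Omega(L^2)$. Talwar [21] uses projections with a relaxed notion of zero knowledge. Boneh et al. [3] show that short arithmetic sketches cannot verify the L2-norm exactly. General sketches for sums $\sum_i f(d[i])$ [23, 19] also apply to periodic $f$, but the bounds there are for functions with a nonnegative harmonic expansion, or for differences of such functions with limited cancellation. The squared residue has an alternating expansion with heavy cancellation. We know of no earlier lower bound for modular projections that exceeds the order $\lambda/\varepsilon^2$.

**1.1 Our Results** Let $0<\varepsilon\le1/4$, $\lambda\ge10$ and $k=\lambda/\varepsilon^2$. Let $p$ be the least prime factor of $\phi$, and let $C_0$ be a sufficiently large absolute constant. We determine the optimal number of non-adaptive challenges, in the worst case over the dimension, on both sides of the modulus.

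| Range | Optimal number of challenges |
|---|---|
| $k^{C_0}\le L\le\phi$ | $\Theta\big(1+\lambda/\log p+k\log L/\log\phi\big)$ |
| $\phi\ge k^{C_0}$ and $L\ge\phi\sqrt{\lambda/\varepsilon}$ | $\Theta\big(k\log\frac1\varepsilon\log\log\frac1\varepsilon\big)$ |

The second line is the main result. The restriction on $L$ can be removed entirely, but the Johnson–Lindenstrauss count then becomes false, by exactly the stated factor. Theorems 3.1 and 4.1 also cover the range between the two lines, up to a factor $O(\log\lambda\log\log\lambda)$. Theorem 5.1 shows that the extra factor disappears with a second adaptive round, or when honest entries stay in $[-\phi/4,\phi/4]$.

Several of our tools are borrowed. The upper bound uses CountSketch [7], the symmetric Poisson projections of [23, 19], and antithetic multilevel estimation [11, 5]. Adaptive refinement near a singular point appears in [12]. The passage from discrete to real sketches is a short modular version of the lifting method of [13]. The statistical core of the lower bound is the estimation of a mean absolute value under noise. Related problems are studied in [6, 24], and iterated logarithms arise for adaptive nested simulation in [25]. Our lower bound differs from these in that it must handle arbitrary linear measurements, not independent noisy samples.

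## 2 Preliminaries

Elements of $\mathbb Z_\phi$ are identified with their representatives in $[-\phi/2,\phi/2)$, and $|d|_2$ is the Euclidean norm of the representative of $d\in\mathbb Z_\phi^m$. Logarithms are binary, except that the Kullback–Leibler divergence $\mathrm{KL}$ is in nats. The notations $O$, $\Omega$, $\Theta$ and $\lesssim$ hide absolute constants. We put
$$\ell(y)=\log(4+y)\,\log\log(4+y).$$

**Threat Model** *A user fixes an arbitrary $d\in\mathbb Z_\phi^m$ by distributing its shares. The challenges are drawn afterwards, independently of $d$.*

**2.1 Projection Tests** A *test with $N$ challenges* draws a matrix $\mathbf C\in\mathbb Z_\phi^{N\times m}$ from any distribution. It accepts or rejects as a function of $\mathbf Cd\bmod\phi$ and its own randomness. Call $d$ *valid* if $|d|_2^2\le L^2$ and *oversized* if $|d|_2^2\ge(1+\varepsilon)L^2$. We require:

1. **Completeness**: each valid vector is accepted with probability at least $1-2^{-\lambda}$.
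2. **Soundness**: each oversized vector is rejected with probability at least $1-2^{-\lambda}$.

Let $N^*=N^*(\phi,L,\varepsilon,\lambda)$ be the least $N$ for which such a test exists in every dimension $m$.

The protocol of [8] is a zero-knowledge implementation of one test of this form. Our lower bounds apply to all of them, however they are implemented. They do not apply to protocols in which the user shares an auxiliary proof, or in which the servers apply nonlinear maps to their full shares.

**2.2 Norm Bounds Above the Modulus** A sum is decoded correctly when no single coordinate overflows, and this does not force $L<\phi$. A thousand users with entries $\pm16$ can safely use $\phi=2^{16}$, yet in dimension $2^{30}$ each of their vectors has norm $8\phi$. Aggregation schemes that flatten and quantize their inputs, such as [17], produce vectors of this kind.

The norm bound still limits a cheater. Suppose that the honest sum has entries in $[-\phi/4,\phi/4]$. Adding $e\in\mathbb Z_\phi^m$ moves the decoded sum by at most $3|e|_2$, and $|e|_2$ is at most the sum of the cheaters' norms.

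**2.3 Normalization** For $y\in\mathbb R/\mathbb Z$ let $\|y\|$ be the distance from $y$ to $\mathbb Z$, and let $f(y)=\|y\|^2$. The function $f$ is 1-Lipschitz. Put
$$x=d/\phi,\qquad F=F(x)=\sum_i f(x_i),\qquad M=L^2/\phi^2 .$$
A challenge $c$ reveals $c\cdot x\bmod1$, and the test must separate $F\le M$ from $F\ge(1+\varepsilon)M$.

Writing $r$ copies of $d$ side by side is a linear map that multiplies $|d|_2^2$ by $r$. Hence for every positive integer $r$,
$$N^*(\phi,L/\sqrt r,\varepsilon,\lambda)\le N^*(\phi,L,\varepsilon,\lambda).\tag{2.1}$$

## 3 Verification for Every Norm Bound

**3.1 Overview** When $M$ is large, a dense projection wraps around many times, so we use sparse challenges. The function $f$ has a corner at $1/2$. Small coordinates that fall in the same challenge as a coordinate near $1/2$ blur this corner and cause a bias. Sparser challenges reduce the bias but see fewer coordinates. We therefore combine about $\log(1/\varepsilon)$ levels of sparsity.

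Two devices keep the total variance small. At each level we flatten $f$ near its corner, over a window slightly wider than the noise. We also average each correction over all pairs of projections at that level.

**3.2 Tools**

**Poisson challenges** A challenge *of rate $t$* has independent entries, each the difference of two independent Poisson variables of mean $t/2$. Let $Y_t$ be its projection. Taken over the reals, $c\cdot x$ has mean zero and variance $tF$, so
$$Ef(Y_t)\le tF,\qquad Pr[\|Y_t\|>y]\le tF/y^2.\tag{3.1}$$
If $Y_t'$ is an independent copy, then $Y_t+Y_t'$ and $Y_t-Y_t'$ both have the law of $Y_{2t}$.

**The parallelogram defect** Let $u\ge v$ be the numbers $\|y\|,\|y'\|$ in decreasing order. Then $\|y\pm y'\|$ are $u-v$ and $\min(u+v,1-u-v)$. Consequently
$$\Delta(y,y'):=f(y)+f(y')-\tfrac12\big(f(y+y')+f(y-y')\big)=(u+v-\tfrac12)_+\le v\,\mathbf 1[u>\tfrac14].\tag{3.2}$$
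Put $a(t)=Ef(Y_t)/t$, which tends to $F$ as $t\to0$. By (3.1) and (3.2),
$$a(t)-a(2t)=E\Delta(Y_t,Y_t')/(2t)\in[0,16F\sqrt{tF}].$$
Summing over the rates $t/2,t/4,\dots$ gives
$$0\le F-a(t)\le40F\sqrt{tF}.\tag{3.3}$$

**Hashing** Let $nt\le1$. Independently for each coordinate, choose a random sign and one of $n$ buckets, each bucket with probability $t$ and no bucket with probability $1-nt$. The signed bucket sums $Z_1,\dots,Z_n$ are $n$ projections. Put $H_{n,t}=\frac1{nt}\sum_bf(Z_b)$.

**Screening** Let $\bar M=\max(M,1)$ and $t=1/(100\bar M)$. Let $c$ have independent entries, equal to $1$ and $-1$ with probability $t/2$ each and to $0$ otherwise. Then
$$E\cos(2\pi c\cdot x)=\prod_i\big(1-t(1-\cos2\pi x_i)\big).$$
Since $8f(y)\le1-\cos2\pi y\le2\pi^2f(y)$, this is above $0.8$ if $F\le\bar M$ and below $0.45$ if $F\ge10\bar M$. So $O(1)$ such challenges separate these two cases with error $1/20$.

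**3.3 Protocol** Let $\varepsilon_1$ be a sufficiently small constant multiple of $\varepsilon$. The following steps are repeated $O(\lambda)$ times in parallel, and the majority decides.

1. **Screening**: Reject if the screening test reports $F\ge10\bar M$.
2. **Small bounds**: If $M\le1$, let $n=\lceil\varepsilon_1^{-2}\rceil$ and $\hat F=H_{n,1/n}$, and go to step 6.
3. **Setup**: Otherwise put
$$Q=10M,\quad\Lambda=\log(4+\min(M,1/\varepsilon_1)),\quad A=20\sqrt{\log\Lambda},\quad n=\lceil A^2/\varepsilon_1^2\rceil,$$
$$t_j=2^{-j}\min\Big(\frac1n,\frac1{10^4A^2Q}\Big),\qquad\sigma_j=\sqrt{t_jQ},\qquad\tau_j=A\sigma_j .$$
Let $J$ be the least $j\ge0$ with $\tau_j\le\varepsilon_1$. Let $f_j(y)=1/4$ if $\|y\|\ge\frac12-\tau_j$, and $f_j(y)=f(y)$ otherwise.
4. **Base level**: Let $\hat F_0$ be $H_{n,t_0}$ plus the average of $n$ independent copies of $(f_0-f)(Y_{t_0})/t_0$.
5. **Corrections**: For $j=1,\dots,J$, take $n$ fresh projections of rate $t_j$. Let $\hat F_j$ be the average of $W_j/(2t_j)$ over all pairs of them, where
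$$W_j(y,y')=f_j(y)+f_j(y')-\tfrac12\big(f_{j-1}(y+y')+f_{j-1}(y-y')\big).$$
Put $\hat F=\sum_{j=0}^J\hat F_j$.
6. **Decision**: Accept if $\hat F\le(1+\varepsilon/2)M$.

**THEOREM 3.1.** *For all $\phi\ge2$, $L>0$, $0<\varepsilon\le1/4$ and $\lambda\ge10$, the protocol is complete and sound in every dimension, and*
$$N^*=O\big(k\,\ell(\min(M,1/\varepsilon))\big).$$
*If $L\le\phi$, it uses $O(k)$ challenges, all with entries in $\{-1,0,1\}$.*

The proof is in Appendix A. The commitment steps of [8] yield commitments to the projections for any choice of challenges. What remains to be proved in zero knowledge is then a statement about $N$ committed numbers, which does not involve $m$.

## 4 Lower Bounds

**4.1 Above the Modulus** Our hard inputs have about $M$ coordinates near $1/2$, hidden among many small Gaussian coordinates. Half of the large coordinates lie at $1/2$, apart from a tiny noise. The rest are spread evenly over $J$ dyadic distances from it. Valid and oversized inputs differ slightly in the mass at each distance.

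A challenge is useful mainly at one of these distances, which costs a factor $J$. Moreover, the mass at each distance is only about $1/J$ times the mass at $1/2$. To see it past the Gaussian tail of that larger mass, the noise variance must be smaller by a further factor $\log J$. The next theorem shows that no choice of challenges avoids either loss.

**THEOREM 4.1.** *There is an absolute constant $C_0$ such that, whenever $L\ge\phi\ge k^{C_0}$,*
$$N^*=\Omega\big(k\,\ell(\min(M/\lambda,1/\varepsilon))\big).$$
*The bound already holds in some dimension $m=O(k^2M)$. In particular, if also $M\ge\lambda/\varepsilon$, then*
$$N^*=\Theta\Big(\frac{\lambda}{\varepsilon^2}\log\frac1\varepsilon\log\log\frac1\varepsilon\Big).$$

The proof is in Appendix B. Theorems 3.1 and 4.1 also match when $M\ge\lambda^2$, and when $\lambda$ or $M$ is bounded. In all other cases with $L\ge\phi\ge k^{C_0}$ they differ by a factor $O(\ell(\lambda))$.

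**4.2 Below the Modulus** When $L$ is much smaller than $\phi$, one residue can carry several projections. How many it can carry depends on the factorization of $\phi$.

**THEOREM 4.2.** *Let $p$ be the least prime factor of $\phi$. If $k^{C_0}\le L\le\phi$, then*
$$N^*=\Theta\Big(1+\frac{\lambda}{\log p}+k\,\frac{\log L}{\log\phi}\Big).$$

The proof is in Appendix C. For a power of two, the modulus recommended in [8], $\Omega(\lambda)$ challenges are necessary. So for a constant gap the order of the count in [8] cannot be improved. For a prime $\phi\ge L^k$, a constant number of challenges suffices. The upper bound concerns only the number of challenges, since its decision rule uses exhaustive search.

## 5 Avoiding the Extra Factor

The hard inputs of Section 4.1 exploit two features of the problem. The challenges are fixed in advance, and valid vectors may have entries near $\pm\phi/2$. Both are needed.

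**THEOREM 5.1.** *For all $\phi\ge2$, $L>0$ and $m$, $O(k)$ challenges suffice in each of the following settings.*

*(a) The challenges come in two rounds, and those of the second round may depend on the projections of the first.*

*(b) There is one round, and completeness is required only for valid vectors with all entries in $[-\phi/4,\phi/4]$. Soundness is still required for all oversized vectors.*

The proof is in Appendix D. Part (a) and Theorem 4.1 separate adaptive from non-adaptive projections. Part (a) makes no privacy claim, because its second-round challenges depend on the data. Part (b) is the version suited to aggregation, where honest entries are far below the modulus.

## 6 Conclusion and Future Work

Random projections can verify a norm bound of any size over any modulus. For moduli above a fixed power of $k$ and bounds well above the modulus, the non-adaptive cost exceeds the Johnson–Lindenstrauss count by a factor $\Theta(\log\frac1\varepsilon\log\log\frac1\varepsilon)$. We have not determined the optimum for smaller moduli, or its exact dependence on $\lambda$ when $1\ll M<\min(\lambda^2,\lambda/\varepsilon)$. We have also made no attempt to optimize constants.

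## References

[1] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 66(4), 2003.

[2] W. Beullens and G. Seiler. LaBRADOR: Compact proofs for R1CS from Module-SIS. In *CRYPTO*, 2023.

[3] D. Boneh, E. Boyle, H. Corrigan-Gibbs, N. Gilboa, and Y. Ishai. Arithmetic sketching. In *CRYPTO*, 2023.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] K. Bujok, B. Hambly, and C. Reisinger. Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. *Methodol. Comput. Appl. Probab.*, 17, 2015.

[6] T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39(2), 2011.

[7] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

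[8] Y. Duan and J. Canny. Practical private computation and zero-knowledge tools for privacy-preserving distributed data mining. In *SDM*, 2008.

[9] S. Ganguly and D. Woodruff. High probability frequency moment sketches. In *ICALP*, 2018.

[10] C. Gentry, S. Halevi, and V. Lyubashevsky. Practical non-interactive publicly verifiable secret sharing with thousands of parties. In *EUROCRYPT*, 2022.

[11] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

[12] M. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. arXiv:1802.05016.

[13] E. Gribelyuk, H. Lin, D. Woodruff, H. Yu, and S. Zhou. Lifting linear sketches: Optimal bounds and adversarial robustness. arXiv:2503.19629.

[14] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19(3), 1948.

[15] T. S. Jayram and D. Woodruff. Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error. *ACM Trans. Algorithms*, 9(3), 2013.

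[16] W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26, 1984.

[17] P. Kairouz, Z. Liu, and T. Steinke. The distributed discrete Gaussian mechanism for federated learning with secure aggregation. In *ICML*, 2021.

[18] D. Kane, R. Meka, and J. Nelson. Almost optimal explicit Johnson–Lindenstrauss families. In *RANDOM*, 2011.

[19] S. Pettie and D. Wang. Sketching, moment estimation, and the Lévy–Khintchine representation theorem. In *ITCS*, 2025.

[20] G. Rothblum, E. Omri, J. Chen, and K. Talwar. PINE: Efficient verification of a Euclidean norm bound of a secret-shared vector. In *USENIX Security*, 2024.

[21] K. Talwar. Differential secrecy for distributed data and applications to robust differentially secure vector summation. arXiv:2202.10618.

[22] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[23] D. Wang. Harmonic decomposition in data sketches. arXiv:2403.15366.

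[24] Y. Wang, T. Baharav, Y. Han, J. Jiao, and D. Tse. Beyond the best: Estimating distribution functionals in infinite-armed bandits. In *NeurIPS*, 2022.

[25] Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.

## A Proof of Theorem 3.1

It suffices to show that one run errs with probability at most $1/10$. Screening rejects a valid vector, or passes a vector with $F\ge10\bar M$, with probability at most $1/20$. So we analyze $\hat F$ assuming $F\le10\bar M$. We use Lemmas 1 and 2, which are proved at the end of this appendix.

**Small Bounds** If $M\le1$, then (3.3) and Lemma 1 with $t=1/n$ give $E(\hat F-F)^2\lesssim F^2/n$. Thus $|\hat F-F|\le\varepsilon F/10$ with probability at least $19/20$, and step 6 is then correct. The run uses $O(\varepsilon^{-2})$ ternary challenges.

From now on $M>1$ and $F\le Q$, so $t_jF\le\sigma_j^2$. We claim that
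$$E(\hat F-F)^2\lesssim\varepsilon_1^2Q^2.\tag{A.1}$$
Given this, $|\hat F-F|\le\varepsilon M/3$ with probability at least $19/20$, and step 6 is again correct. Since $\tau_0\le\min(1/100,\varepsilon_1\sqrt Q)$, we have $J=O(\Lambda)$. A run therefore uses $n(J+2)+O(1)=O(\varepsilon^{-2}\Lambda\log\Lambda)$ challenges, as required.

**Bias** Put $a_j=Ef_j(Y_{t_j})/t_j$. For $j\ge1$ we have $E\hat F_j=a_j-a_{j-1}$. Also $0\le f_j-f\le\tau_j\mathbf 1[\|y\|>1/4]$. By (3.1) and (3.3),
$$|a_J-F|\le16\tau_JQ+40\sigma_JQ\lesssim\varepsilon_1Q .$$
The levels are independent. It remains to bound $E(\hat F_0-a_0)^2$ and $\sum_{j\ge1}\mathrm{Var}\,\hat F_j$.

**Base Level** Lemma 1 gives $E(H_{n,t_0}-a(t_0))^2\lesssim A^2Q^2/n$. Indeed, its last term vanishes if $t_0=1/n$, and otherwise $1/t_0=10^4A^2Q$. The other part of $\hat F_0$ has mean $a_0-a(t_0)$ and variance at most $16\tau_0^2\sigma_0^2/(nt_0^2)=16A^2Q^2/n$. So $E(\hat F_0-a_0)^2\lesssim\varepsilon_1^2Q^2$.

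**Corrections** Fix $j\ge1$ and drop it from the notation, noting that $\tau_{j-1}=\sqrt2\,\tau\le1/100$. Define
$$\mathcal R=\{y:\tau<\tfrac12-\|y\|\le2\tau\},\qquad q=Pr[Y_t\in\mathcal R],\qquad r=E\big[\|Y_t\|\,\mathbf 1[\|Y_t\|>\tau/4]\big].$$
Let $u\ge v$ be as in (3.2). If $u\le1/5$, then $W=0$. In all cases $|W-\Delta|\le2\tau$, so
$$|W|\le(v+2\tau)\,\mathbf 1[u>1/5].\tag{A.2}$$
Suppose now that $v\le\tau/4$, and let $z=\frac12-u$.

- If $z\le\tau$, both points $y\pm y'$ lie within $5\tau/4<\sqrt2\,\tau$ of $1/2$. Hence $W=\frac14+v^2-\frac14=v^2$.
- If $z>2\tau$, both points lie farther than $7\tau/4>\sqrt2\,\tau$ from $1/2$. Hence $W=\Delta=0$.
- Otherwise $|W|\le3\tau$.

If instead $v>\tau/4$, then (A.2) gives $|W|\le9v$. Altogether $|W(y,y')|\le9\big(w(y,y')+w(y',y)\big)$, where
$$w(y,y')=\mathbf 1[\|y\|>\tfrac15]\Big(f(y')+\|y'\|\,\mathbf 1[\|y'\|>\tau/4]\Big)+\tau\,\mathbf 1[y\in\mathcal R].$$
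Let $h(y)=EW(y,Y_t)$. By (3.1),
$$|h(y)|\lesssim(\sigma^2+r)\,\mathbf 1[\|y\|>\tfrac15]+\tau\,\mathbf 1[y\in\mathcal R]+\sigma^2\|y\|+\tau q .$$
Therefore $Eh(Y_t)^2\lesssim\sigma^6+\sigma^2r^2+\tau^2q$. Also (A.2) gives $EW^2\lesssim A^2\sigma^4$.

The average of a symmetric kernel $W$ over all pairs of $n\ge2$ independent samples has variance at most
$$4Eh^2/n+4EW^2/n^2\tag{A.3}$$
by [14]. Since $t_j=\sigma_j^2/Q$, we obtain
$$\mathrm{Var}\,\hat F_j\lesssim\frac{Q^2}{n}\Big(\sigma_j^2+\frac{r_j^2}{\sigma_j^2}+A^2\frac{q_j}{\sigma_j^2}+\frac{A^2}{n}\Big).$$
We have $\sum_j\sigma_j^2\le1$ and $JA^2/n\le J\varepsilon_1^2\lesssim1$. By Lemma 2, the two middle terms sum to $O(A^2)$. The total variance is thus $O(A^2Q^2/n)$, which proves (A.1). QED

**A.1 Lemma 1** *If $nt\le1$, then*
$$E(H_{n,t}-a(t))^2\le4tF^2+\frac{8F^2}n+\frac{(1-nt)F}{2nt}.$$

**Proof** An entry $c_i'$ of a Poisson challenge is a sum of $P$ random signs, where $P$ is Poisson with mean $t$. Let $c_i$ be the first of these signs if $P\ge1$. If $P=0$, let $c_i$ be a fresh sign with the probability that makes $Pr[c_i\ne0]=t$, and $0$ otherwise. Then $c\cdot x$ has the law of $Z_1$. The differences $c_i-c_i'$ are independent and centered, with variance $2(t-1+e^{-t})\le t^2$. Now use
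$$|f(y)-f(y')|\le\|y-y'\|\,(\|y\|+\|y'\|)\tag{A.4}$$
and Cauchy–Schwarz. This gives $|EH_{n,t}-a(t)|\le2\sqrt t\,F$.

For the variance, put $\rho=nt$ and $S=\sum_bf(Z_b)$. Let $S_i$ be the same sum computed without coordinate $i$, plus $\rho f(x_i)$. The Efron–Stein inequality [4] gives $\mathrm{Var}\,S\le\sum_iE(S-S_i)^2$. By the triangle inequality,
$$|f(y+y')-f(y)-f(y')|\le2\|y\|\|y'\|.\tag{A.5}$$
Let $I_i$ indicate that coordinate $i$ is placed in a bucket. Then $S-S_i=(I_i-\rho)f(x_i)+I_ie_i$, where $|e_i|\le2\|x_i\|\|Z\|$ and $Z$ is the rest of that bucket. Since $Ef(Z)\le tF$,
$$E(S-S_i)^2\le2\rho(1-\rho)f(x_i)^2+8\rho tFf(x_i).$$
Sum over $i$, use $f\le1/4$, and divide by $\rho^2$. QED

**A.2 Lemma 2** *If $F\le Q$, then $\sum_{j=1}^Jr_j/\sigma_j\lesssim A$ and $\sum_{j=1}^Jq_j/\sigma_j^2\lesssim1$.*

**Proof** Over the reals, the projection of rate $t$ is a compound Poisson sum in which the jumps $x_i$ and $-x_i$ each occur at rate $t/2$. Let $S$ be the part made of jumps of size at most $b$. Its variance is at most $\sigma^2$, and Bennett's inequality [4] gives
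$$Pr[|S|>y]\le2\min\Big\{\exp\Big(-\frac{y^2}{2\sigma^2+2by/3}\Big),\ \Big(\frac{e\sigma^2}{by}\Big)^{y/b}\Big\}.\tag{A.6}$$

For the first claim, take $b=\sigma/A$ and let $B$ be the sum of the remaining jumps. Then
$$r\le2E\big[|S|\,\mathbf 1[|S|>\tau/8]\big]+2E|B| .$$
By Cauchy–Schwarz and (A.6), the first term is at most $3\sigma e^{-A^2/268}\le3\sigma/\Lambda$. Its total contribution to $\sum_jr_j/\sigma_j$ is $O(J/\Lambda)=O(1)$. For the second term, $E|B_j|\le t_j\sum_{i:\,A|x_i|>\sigma_j}|x_i|$, so
$$\sum_j\frac{E|B_j|}{\sigma_j}\le\frac1Q\sum_i|x_i|\sum_{j:\,\sigma_j<A|x_i|}\sigma_j\le\frac{4AF}Q\le4A .$$

For the second claim, call $i$ *large* if $|x_i|>1/8$. There are at most $64Q$ large indices. By (A.6) with $b=1/8$ and $y=1/4$, the probability that $Y_t\in\mathcal R$ with no large jump is $O(\sigma^4)$. For the other case, bound the indicator of a large jump by the number of large jumps. A Poisson variable satisfies $E[Pg(P)]=EP\cdot Eg(P+1)$, so by symmetry
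$$q\le O(\sigma^4)+t\sum_{i\text{ large}}Pr[x_i+Y_t\in\mathcal R].$$
Each $i$ has $\frac12-|x_i|\in[\tau_j/2,3\tau_j]$ for at most six values of $j$. For any other $j$, the event $x_i+Y_{t_j}\in\mathcal R_j$ forces $\|Y_{t_j}\|>\tau_j/2$, which has probability at most $2r_j/\tau_j$. Hence
$$\sum_j\frac{q_j}{\sigma_j^2}\le O(1)+64\Big(6+\frac2A\sum_j\frac{r_j}{\sigma_j}\Big)\lesssim1 .\qquad\text{QED}$$

## B Proof of Theorem 4.1

We use Lemmas 3, 4 and 5, which are proved at the end of this appendix. Let $\Gamma=\min(M/\lambda,1/\varepsilon)$, and let $\Gamma_0$ be a large absolute constant.

If $\Gamma\le\Gamma_0$, apply (2.1) with $r=\lceil M\rceil$ and then Lemma 4. This gives $N^*=\Omega(k)$, which suffices.

So let $\Gamma>\Gamma_0$. By (2.1) with $r=\lfloor M/(\lambda\Gamma)\rfloor$, we may assume $\lambda\Gamma\le M\le2\lambda\Gamma$. Then $M\le k$ and $k\ge\Gamma^2\lambda$. The inputs below have dimension $O(k^2M)$, and replication preserves this form.

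**The Two Input Distributions** Put
$$J=\lfloor\tfrac14\log\Gamma\rfloor,\qquad\alpha=64\varepsilon,\qquad\beta_j=2^j\alpha,\qquad\beta=\beta_J .$$
Then $\beta^2\le\alpha^2\sqrt\Gamma$. Since $\varepsilon\le1/\Gamma$, we have $\beta\le1/4$. Let $\nu_j$ be uniform on $\{\pm\beta_j\}$, and define the probability measures
$$\mu_1=\frac12\delta_0+\frac1{2J}\sum_{j=1}^J\nu_j,\qquad\mu_0=\mu_1+\frac1{2J}\sum_{j=1}^J2^{-j}(\nu_j-\delta_0).$$
Let $\rho_b$ be the mean of $f(\frac12+\theta)=(\frac12-|\theta|)^2$ under $\mu_b$. Then
$$\rho_1-\rho_0=\frac1{2J}\sum_j2^{-j}(\beta_j-\beta_j^2)\ge\alpha/4 .$$

Take $K=\lfloor M\rfloor$ blocks of $w=\lceil k^2\rceil$ coordinates, so $m=Kw\le2k^3$. Define $s>0$ by
$$K(w-1)s^2+K(\rho_0+\rho_1)/2=M .$$
Then $ws^2\ge3/4$ and $1/(2k)\le s\le2/k$. Mark one uniformly random coordinate in each block, independently, and let $S$ be the marked set. For $b\in\{0,1\}$ let
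$$X_b[i]=\mathbf 1[i\in S]\,(\tfrac12+\theta_i)+sg_i ,$$
where the $\theta_i$ have law $\mu_b$, the $g_i$ are standard Gaussians, and all are independent.

**Their Norms** The number $K(w-1)s^2+K\rho_b$ is at most $(1-4\varepsilon)M$ for $b=0$, and at least $(1+4\varepsilon)M$ for $b=1$. We show that $F(X_b)$ is within $2\varepsilon M$ of it, except with probability $2^{-\lambda}$.

- Except with probability $4k^3e^{-k/2}$, all $|g_i|\le\sqrt k$, and so all $|sg_i|\le\varepsilon$. Then the unmarked coordinates do not wrap, and the noise on the marked ones changes $F$ by at most $\varepsilon M$.
- The sum $\sum_{i\notin S}s^2g_i^2$ is within $\varepsilon M/2$ of its mean, except with probability $2e^{-\Omega(\varepsilon^2k^2)}$.
- The terms of $\sum_{i\in S}(\frac12-|\theta_i|)^2$ lie in an interval of length $\beta$. By Hoeffding's inequality, the sum is within $\varepsilon M/2$ of its mean, except with probability $2e^{-\varepsilon^2M/(2\beta^2)}\le2e^{-\lambda\sqrt\Gamma/8192}$.

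For large $\Gamma_0$ these probabilities add up to less than $2^{-\lambda}$.

Since $L\ge\phi\ge k^{C_0}$, Lemma 3 applies with $h=\lceil\sqrt\phi\rceil$. So a test with $N$ challenges yields an orthogonal projector $\Pi$ of rank $R\le2N$ with
$$\mathrm{KL}(\Pi X_0\,\|\,\Pi X_1)\ge\lambda/10.\tag{B.1}$$

**Arbitrary Measurements** For a positive semidefinite $K\times K$ matrix $G$, consider the experiment that reveals a sample of $\mathcal N(G\theta,G)$. Let $I(G)$ be the divergence of its law under $\theta\sim\mu_0^{K}$ from its law under $\theta\sim\mu_1^{K}$.

If the experiments for $G_1$ and $G_2$ are run with independent noise, the sum of their outcomes is a sufficient statistic. That sum is the experiment for $G_1+G_2$. Hence $I(G_1+G_2)$ is the divergence of the pair, and $I$ is monotone in the semidefinite order.

Revealing $S$ can only increase the divergence in (B.1). Given $S$, subtract the known offset $\frac12\Pi\mathbf 1_S$. The $S$-coordinates of what remains, divided by $s^2$, are sufficient for $\theta$. They form the experiment for $G=\Pi_{S,S}/s^2$. Thus
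$$\lambda/10\le E_S\,I(G).$$

Let $V$ be the off-diagonal part of $G$. Each coordinate is marked with probability $1/w$, and two distinct coordinates are both marked with probability at most $1/w^2$. Since $\mathrm{tr}\,\Pi=\sum_{i,j}\Pi_{ij}^2=R$,
$$E\,\mathrm{tr}\,G=\frac R{ws^2}\le2R,\qquad E\,\mathrm{tr}\,V^2\le\frac R{w^2s^4}\le2R .$$
For every $\omega>0$ we have $V\preceq\omega\,\mathrm{Id}+V^2/(4\omega)$. Therefore
$$G\preceq D+B,\qquad D=\mathrm{diag}(G)+\omega\,\mathrm{Id},\qquad B=V^2/(4\omega).$$
Let $\eta=O(\varepsilon^2/(J\log J))$ be as in Lemma 5, and take $\omega=\beta^2/\eta$. That lemma gives
$$\lambda/10\le\eta(2R+\omega K)+\beta^2R/\omega=3\eta R+K\beta^2 .$$
Finally,
$$K\beta^2\le2\lambda\Gamma\cdot4096\,\varepsilon^2\sqrt\Gamma\le8192\lambda/\sqrt\Gamma\le\lambda/20 .$$
Hence $N\ge R/2\ge\lambda/(120\eta)=\Omega(kJ\log J)$. QED

**B.1 Lemma 3** *Let $X_0,X_1$ be random vectors in $\mathbb R^m$. Suppose that each $X_b$ is the sum of some random vector and an independent $\mathcal N(0,s_b^2\,\mathrm{Id})$ vector, with $s_b\ge s$. Suppose also that*
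$$Pr[F(X_0)>(1-\varepsilon)M]\le2^{-\lambda},\qquad Pr[F(X_1)<(1+2\varepsilon)M]\le2^{-\lambda}.$$
*Let $\sqrt m\le\varepsilon L/3$, and let $h\ge2$ be an integer with $hm^{3/2}\le s\phi$. If there is a test with $N$ challenges in dimension $m$, then some orthogonal projector $\Pi$ of rank at most $N\log\phi/\log h$ satisfies (B.1).*

**Proof** For $x\in\mathbb R^m$ put $d(x)=\lfloor\phi x\rfloor\bmod\phi$. The norm $|d(x)|_2$ differs from $\phi\sqrt{F(x)}$ by at most $\sqrt m$. So $d(X_0)$ is valid and $d(X_1)$ is oversized, each except with probability $2^{-\lambda}$.

Fix the randomness of the test so that its two error probabilities on these inputs sum to at most $4\cdot2^{-\lambda}$. This fixes $\mathbf C$ and the set $\mathcal E$ of those $x$ for which $d(x)$ is accepted.

Let $\mathcal W$ be the real span of the integer vectors $v$ with $\mathbf Cv\equiv0\pmod\phi$ and $|v|_\infty<h$. Let $R$ be its codimension, and let $\Pi$ project onto $\mathcal W^\perp$. Some $R$ coordinate vectors span a complement of $\mathcal W$. The map $\mathbf C$ is injective on their combinations with coefficients in $\{0,\dots,h-1\}$. Hence $h^R\le\phi^N$.

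Choose a basis $v_1,\dots,v_{m-R}$ of $\mathcal W$ among its generators. Let $U=\phi^{-1}\sum_iu_iv_i$, where the $u_i$ are independent and uniform in $[0,1)$. Then $|U|_2\le hm^{3/2}/\phi\le s$. The set $\mathcal E$ is invariant under translation by each $v_i/\phi$. So $Pr_U[x+U\in\mathcal E]$ is invariant under all of $\mathcal W$, and it defines a randomized test that sees only $\Pi x$.

Shifting $\mathcal N(0,s_b^2\,\mathrm{Id})$ by a vector of length at most $s$ gives a likelihood ratio with second moment at most $e$. By Cauchy–Schwarz, for every Borel set $\mathcal E'$,
$$Pr[X_b+U\in\mathcal E']\le\sqrt{e\,Pr[X_b\in\mathcal E']} .$$
The errors of the new test therefore sum to at most $\sqrt{8e}\,2^{-\lambda/2}$. By the Bretagnolle–Huber inequality [22], they sum to at least $\frac12e^{-\mathrm{KL}(\Pi X_0\|\Pi X_1)}$. For $\lambda\ge10$ this gives (B.1). QED

**B.2 Lemma 4** *If $k^{C_0}/2\le L\le\phi$, then every test in a suitable dimension $m=O(k)$ has $N=\Omega(k\log L/\log\phi)$.*

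**Proof** We use the usual Gaussian pair [9, 13]. Let $m$ be a large constant multiple of $k$. Let $X_b\sim\mathcal N(0,s_b^2\,\mathrm{Id})$, with $s_0^2=(1-2\varepsilon)M/m$ and $s_1^2=(1+3\varepsilon)M/m$.

Since $M\le1$, no coordinate exceeds $1/2$ in absolute value, except with probability $2me^{-m/16}$. Chi-square concentration then gives the two probability hypotheses of Lemma 3. Also $s_0\phi\ge L/\sqrt{2m}$, so that lemma applies with $h=\lceil\sqrt L\rceil$ when $C_0$ is large.

For a projector of rank $R$ the divergence is $O(\varepsilon^2R)$. So $R=\Omega(k)$, while $R\le2N\log\phi/\log L$. QED

**B.3 Lemma 5** *Let $J\ge2$. There is $\eta=O(\alpha^2/(J\log J))$ such that, for all diagonal $D\succeq0$ and all $B\succeq0$,*
$$I(D+B)\le\eta\,\mathrm{tr}\,D+2\beta^2\,\mathrm{tr}\,B .$$

**Proof** First take one coordinate and $B=0$. The experiment is equivalent to observing $\sqrt D\,\theta+g$ for a standard Gaussian $g$. Assume $D>0$, and put $a_j=\beta_j\sqrt D$. Let $\gamma_a$ be the density of $g\pm a$, with a random sign. The two densities to be compared are
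$$P_1=\frac{\gamma_0}2+\frac1{2J}\sum_j\gamma_{a_j},\qquad P_0=P_1+\frac{\alpha\sqrt D}{2J}\sum_j\frac{\gamma_{a_j}-\gamma_0}{a_j}.$$
We bound each summand in $L^2(1/P_1)$ in two ways. Since $P_1\ge\gamma_0/2$,
$$\int\frac{(\gamma_a-\gamma_0)^2}{P_1}\le2(\cosh a^2-1)\le a^4e^{a^2}.$$
Since also $P_1\ge\gamma_{a_j}/(2J)$, the same integral at $a=a_j$ is at most $2J+2\le4J$. By the triangle inequality,
$$\sqrt{\chi^2(P_0\|P_1)}\le\frac{\alpha\sqrt D}{2J}\sum_j\min\Big(a_je^{a_j^2/2},\frac{2\sqrt J}{a_j}\Big).$$
Split the geometric sequence $(a_j)$ at $a_*=\sqrt{(\ln J)/2}$. The sum is at most
$$2a_*J^{1/4}+4\sqrt J/a_*\lesssim\sqrt{J/\log J}.$$
Since $\mathrm{KL}\le\chi^2$, we get $I(D)\le\eta D$.

In general, run the experiments for $D$ and $B$ with independent noise, and apply the chain rule. The first outcome $y$ has independent coordinates, so it contributes at most $\eta\,\mathrm{tr}\,D$.

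Let $y$ have its law under $\mu_0$. Given $y$, draw $\theta$ and $\theta'$ independently from the posteriors for $\mu_0$ and $\mu_1$. By joint convexity of the divergence, the second outcome contributes at most
$$\tfrac12E\big[(\theta-\theta')^{T}B(\theta-\theta')\big].$$
The triples $(y_i,\theta_i,\theta_i')$ are independent. Each has a symmetric law, because $\mu_0$ and $\mu_1$ are symmetric. So the differences $\theta_i-\theta_i'$ are independent, centered, and bounded by $2\beta$. The contribution is therefore at most $2\beta^2\,\mathrm{tr}\,B$. QED

## C Proof of Theorem 4.2

**Lower Bound** Lemma 4 gives the last term. For the other two, let $d$ be uniform in $((\phi/p)\mathbb Z_\phi)^m$. Any $\mathbf C$ maps this group homomorphically into a group of order $p^N$, so $Pr[\mathbf Cd=0]\ge p^{-N}$.

The zero vector is valid, so the test accepts the zero response with probability at least $1/2$. Hence it accepts $d$ with probability at least $p^{-N}/2$. As $m\to\infty$, $d$ is oversized with probability tending to one. Therefore $N^*\ge(\lambda-1)/\log p$, and in particular $N^*\ge1$.

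**Upper Bound** If $L\ge\phi^{1/8}$, Theorem 3.1 suffices. Otherwise take the test of Theorem 3.1 with error $2^{-\lambda-2}$. It has a ternary matrix $\mathbf B$ with $N_0=O(k)$ rows.

For valid $d$, the entries of $\mathbf Bd$ have absolute value at most $|d|_1\le L^2$. Let $\mathcal A$ be the set of accepted responses with entries in $[-L^2,L^2]$, so $|\mathcal A|\le(3L^2)^{N_0}$. Draw $\mathbf P$ uniformly from $\mathbb Z_\phi^{N\times N_0}$. Use the challenges $\mathbf{PB}$, and accept if $\mathbf{PB}d\in\mathbf P\mathcal A$. Completeness is inherited.

For soundness, suppose $\mathbf Bd\notin\mathcal A$. For $y\in\mathcal A$ let $o(y)\ge p$ be the additive order of $\mathbf Bd-y$. Then
$$Pr[\mathbf P(\mathbf Bd-y)=0]=o(y)^{-N}.$$
At most one $y$ has $o(y)\le\phi^{1/4}$. Indeed, two such vectors would have a nonzero difference of order at most $\sqrt\phi$. That difference would have an entry of absolute value at least $\sqrt\phi>2L^2$, which is impossible.

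So $d$ is accepted with probability at most $p^{-N}+(3L^2)^{N_0}\phi^{-N/4}$. This is at most $2^{-\lambda-1}$ for some $N$ of the stated order. QED

## D Proof of Theorem 5.1

Theorem 3.1 covers $M\le1$, so let $M>1$. We keep screening, the decision step and the majority vote, and replace only the estimator. Assume $F\le Q=10M$, and put
$$n=\lceil\varepsilon_1^{-2}\rceil,\qquad t_j=2^{-j}\min(1/n,1/Q),\qquad\sigma_j=\sqrt{t_jQ}\le1 .$$
By Lemma 1, $H_{n,t_0}$ estimates $a(t_0)$ with mean squared error $O(Q^2/n)$.

**Two Rounds** Let $J$ be the least $j\ge0$ with $\sigma_j\le\varepsilon_1$. By (3.3), $|a(t_J)-F|\lesssim\varepsilon_1Q$. It remains to estimate $a(t_j)-a(t_{j-1})=E\Delta(Y_{t_j},Y_{t_j}')/(2t_j)$ for $1\le j\le J$. Fix $j$, drop it from the notation, and let $r=\lceil1/\sigma\rceil$.

Let $\Delta^+(y,y')$ equal $2\Delta$, $\Delta$ or $0$ according as $\|y\|$ is greater than, equal to or less than $\|y'\|$. On independent copies it has the same mean as $\Delta$. By (3.2), $0\le\Delta^+\le2\|y'\|\,\mathbf 1[\|y\|>1/4]$.

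A *trial* draws $2r$ independent challenges of rate $t$, with projections $y_1,\dots,y_r,y_1',\dots,y_r'$. The first round asks only for $y=\sum_ly_l$, which is one challenge. Put $\omega=1$ if $\|y\|>1/8$, and $\omega=1/r$ otherwise. With probability $\omega$, the second round asks for all $2r$ projections and outputs
$$T=\omega^{-1}\sum_l\Delta^+(y_l,y_l').$$
Otherwise $T=0$. Thus $ET=rE\Delta$. By (3.1), the expected number of challenges is at most $1+2r(1/r+64r\sigma^2)=O(1)$.

Let $\xi$ be the number of $l$ with $\|y_l\|>1/4$. Cauchy–Schwarz gives $ET^2\le4\sigma^2E[\xi^2/\omega]$. We have
$$E[\xi(\xi-1)/\omega]\le r(16r\sigma^2)^2\lesssim\sigma .$$
If $\|y_1\|>1/4$ and $\|y\|\le1/8$, then the independent sum $y-y_1$ has $\|y-y_1\|>1/8$. Hence
$$E[\xi/\omega]\le16r\sigma^2(1+r\cdot64r\sigma^2)\lesssim\sigma .$$
So $T/(2rt)$ is an unbiased estimator for this level, with second moment $O(\sigma Q^2)$.

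Average $\lceil n\sqrt{\sigma_j}\rceil$ independent trials at level $j$. The total variance is $O(Q^2/n)$, which gives (A.1). The expected number of challenges is $O(n+J)=O(n)$. Reject whenever it would exceed a large constant multiple of $n$. By Markov's inequality this adds at most $1/20$ to the error of a run.

**Entries Bounded by $\phi/4$** Fix a smooth even function $\psi:\mathbb R/\mathbb Z\to[0,1]$ that equals $1$ for $\|y\|\le1/4$ and vanishes near $1/2$. Put $\tilde f=\psi f+(1-\psi)/4$. This function is smooth, and $f\le\tilde f\le4f$. The sum $\tilde F=\sum_i\tilde f(x_i)$ is always at least $F$, and it equals $F$ on the vectors that must be accepted. So it suffices to estimate $\tilde F$.

Define $\tilde a$ and $\tilde\Delta$ from $\tilde f$ as in Section 3.2. The function $\tilde f$ satisfies (A.4) and (A.5) up to constants. Lemma 1 therefore holds for it up to constants, and this handles $\tilde a(t_0)$.

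The function $\tilde\Delta$ is smooth and even in each argument, and it vanishes when either argument is zero. Taylor's theorem in both variables gives $|\tilde\Delta(y,y')|\lesssim f(y)f(y')$. Telescoping as in (3.3), we get $|\tilde F-\tilde a(t_j)|\lesssim\sigma_j^2Q$. So we stop at the least $J\ge0$ with $\sigma_J^2\le\varepsilon_1$.

At level $j\ge1$, average $\tilde\Delta/(2t_j)$ over all pairs of $n_j=\lceil n\sigma_j\rceil+1$ projections of rate $t_j$. For this kernel $Eh^2\lesssim\sigma_j^6$ and $E\tilde\Delta^2\lesssim\sigma_j^4$. By (A.3), the total variance is at most a constant times
$$Q^2\sum_{j=1}^J\Big(\frac{\sigma_j}n+\frac1{n^2\sigma_j^2}\Big)\lesssim Q^2\Big(\frac1n+\frac1{n^2\varepsilon_1}\Big)\lesssim\varepsilon_1^2Q^2 .$$
This gives (A.1) with $\tilde F$ in place of $F$, using $O(n+J)=O(\varepsilon^{-2})$ challenges per run. QED
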